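# Local Differential Privacy for Distributed Stochastic Aggregative Optimization at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed aggregative optimization, decisions of total dimension $n$ are coupled through an aggregate of dimension $r$. Chen and Wang solved this problem from streaming data with a finite local privacy budget $\epsilon$ over an infinite horizon. Their method perturbs all $n$ coordinates, and its error bounds after $T$ samples per agent decay more slowly than $T^{-1/2}$. We prove that, for a strongly convex objective, the minimax mean-square error has order $\min\{1,\,1/T+r^2/(\epsilon T)^2\}$. The bound has no logarithmic factor and no dependence on $n$, although the sample losses and the aggregate may be nonconvex. The algorithm that attains it for every $T$ does not run in polynomial time. However, a single-pass variant converges at rate $1/T$, again independently of $n$, and a second polynomial-time variant is minimax optimal once $T$ exceeds a power of $2+r/\epsilon$. Only $r$-dimensional messages are exchanged. We also improve the convex and nonconvex rates to $T^{-1/2}$ and $T^{-2/3}$.

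## I. Introduction

Consider $m$ agents, each of whom chooses a decision $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ and pays a cost that also depends on a network-wide aggregate. Together they wish to solve

$$
\min_{\boldsymbol x\in\Omega}F(\boldsymbol x)=\sum_{i=1}^m f_i(x_i,g(\boldsymbol x)),\qquad g(\boldsymbol x)=\frac1m\sum_{i=1}^m g_i(x_i)\in\mathbb R^r, \tag{1}
$$

where $\Omega=\prod_i\Omega_i\subseteq\mathbb R^n$. This model is due to Li, Xie and Hong [2]. Often $r$ is far smaller than $n$. In the personalized learning example of [1], each $x_i$ is a neural network and $r=1$.

Chen and Wang [1] study (1) when $f_i$ and $g_i$ are known only through private samples. They obtain local differential privacy (LDP) with a finite total budget, together with the rate $O(T^{-1/2+\delta})$, for any $\delta>0$, in the strongly convex, convex and nonconvex cases. The hidden constants grow with $n$ and as $\epsilon^{-2}$. To control sensitivity, each agent transmits a noisy copy of the whole decision vector, an overhead that the authors consider necessary. Later work on infinite-horizon privacy treats consensus optimization [3] and aggregative games [4], with $(0,\delta)$-type guarantees.

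Centralized theory suggests that the exponent can be improved. For strongly convex sample losses, the pure-privacy rate is $1/T+n^2/(\epsilon T)^2$ up to logarithms [5], [6]. This gives nothing until $T$ exceeds $n/\epsilon$.

The closest results that avoid the full dimension keep some variables hidden. They concern jointly private convex programs [7], personalized learning with a server [8], and the inner variable of a bilevel problem [9]; see also [10] on estimating one parameter of a larger model. In [7]–[9], the hidden variables solve problems that are convex for every dataset. Problem (1) has no such structure. Strong convexity of $F$ concerns only the population objective, and a single record may move a hidden iterate a long way.

We overcome this by letting each agent run a family of hidden iterates on different subsets of its data. Our contributions are as follows.

- **The minimax rate.** For strongly convex $F$ we obtain mean-square error $O(1/T+r^2/(\epsilon T)^2)$, with a constant independent of $n$, $r$ and $\epsilon$ (Theorem 1). Theorem 4 gives a matching lower bound. To our knowledge, no $n$-independent private guarantee for (1) was known under these assumptions.
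- **Efficient variants.** Let $\kappa=\lceil r/\epsilon\rceil+1$. One pass over the data gives error $O(\kappa\ln\kappa/T)$. A second polynomial-time variant gives $O(1/T)$ once $T$ exceeds a power of $\kappa$.
- **A separation.** Any private method that tells the network each agent's decision needs $T=\Omega(\max_i n_i/\epsilon)$ samples to reach a small constant error. This covers [1] and any method with public iterates. We need only $O(1+r/\epsilon)$. Each edge carries $O(r\log^2T)$ numbers in total, against $O((n+r)T)$ in [1].
- **The other two cases.** For convex $F$ we obtain an $n$-independent polynomial rate. We also record that noisy gradient descent, suitably arranged, has dimension-dependent rates $T^{-1/2}$ for convex $F$ and $T^{-2/3}$ for nonconvex $F$ (Theorem 2). This last part uses standard techniques [5], [11].

Several of our tools come from elsewhere. Running copies on disjoint data is sample-and-aggregate [12]. Our deletion score follows the ideas of the shifted inverse mechanism and of privacy wrappers [13], [14], and is sampled by the exponential mechanism [15]. Afzali, Ashtiani and Smith [16] measure a vector-valued wrapper by the convex hull of its values on subsets; we use an approximate form of that guarantee. Shrinking clipping balls appear in [17], and our penalty is of augmented Lagrangian type [18]. The main new step is Lemma 2, which shows that messages near this convex hull keep all hidden iterates together and drive them to the optimum.

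Sec. II formulates the problem and Sec. III gives the algorithms. Sec. IV states their rates. Sec. V proves privacy and states the lower bounds, and Sec. VI concludes. The paper is theoretical and contains no experiments.

*Notations:* Vector norms are Euclidean and matrix norms are operator norms. $\mathbb B(c,\tau)$ is a closed ball and $\Pi$ is Euclidean projection. Bold letters stack the agents' vectors. $\mathrm{Lap}(c)$ has density proportional to $e^{-\|\zeta\|/c}$; in dimension $k$, $\|\zeta\|/c$ has the Gamma$(k,1)$ law.

## II. Preliminaries and Problem Formulation

### A. Distributed stochastic aggregative optimization

Let $f_i(x,y)=\mathbb E[h_i(x,y;\varphi_i)]$ and $g_i(x)=\mathbb E[l_i(x;\xi_i)]$. In time slot $k$, agent $i$ receives one record $\omega_i^k=(\varphi_i^k,\xi_i^k)$ and may send one message to each neighbor. We usually omit the record from the notation.

**Assumption 1.** Each $\Omega_i$ is nonempty, closed and convex, and $\operatorname{diam}\Omega\le L$ for some $L\ge1$. For every record, the maps $\nabla h_i$ on $\Omega_i\times\mathbb R^r$, and $l_i$ and $\nabla l_i\in\mathbb R^{n_i\times r}$ on $\Omega_i$, are bounded by $L$ and are $L$-Lipschitz.

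**Assumption 2.** The tuples $(\omega_1^k,\dots,\omega_m^k)$, $k\ge1$, are i.i.d.

**Assumption 3.** The communication graph is undirected and connected.

These are the conditions under which [1] obtains convergence and privacy together. The bound on $l_i$ is the constant $d_{i,l}$ in its privacy proof. As in [1], the nonconvex case takes $\Omega=\mathbb R^n$ in place of the diameter bound.

By Assumption 3, the agents can compute an exact network average in $2m$ slots along a spanning tree. They know $m$, $L$, a point $\boldsymbol x^0\in\Omega$ and, when it exists, a strong convexity modulus $\mu\le1$ of $F$.

Put $Z(\boldsymbol x)=\frac1m\sum_k\nabla_yf_k(x_k,g(\boldsymbol x))$. Then

$$
\nabla_iF(\boldsymbol x)=\nabla_xf_i(x_i,g(\boldsymbol x))+\nabla g_i(x_i)Z(\boldsymbol x). \tag{2}
$$

Assumption 1 gives $\|Z\|\le L$ and $\|\nabla_iF\|\le2L^2$. The maps $g$, $Z$ and $\nabla F$ are Lipschitz with constants $L$, $2L^2$ and $L_F=5L^3\sqrt m$.

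### B. Local differential privacy

**Definition 1.** Two streams of agent $i$ are *adjacent* if they differ in one record. A protocol is *$\epsilon$-LDP* if the following holds for every $i$ and every, possibly adaptive, behavior of the other agents: replacing agent $i$'s stream by an adjacent one multiplies the probability of any event in the others' infinite-horizon view by at most $e^\epsilon$.

Fixing the incoming messages gives the definition in [1]. Unequal budgets are met by taking their minimum. Halving $\epsilon$ covers a change of $\varphi_i$ and $\xi_i$ at two different times.

We use two standard facts. Adding $\mathrm{Lap}(\Delta/\epsilon)$ to a vector of Euclidean sensitivity $\Delta$ is $\epsilon$-private [19]. Sampling with density proportional to $e^{-\epsilon\Phi/(2\Delta)}$ is $\epsilon$-private if each value of $\Phi$ has sensitivity $\Delta$ [15].

## III. Locally Differentially Private Distributed Aggregative Optimization Algorithms

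Both algorithms work in epochs $N=1,2,4,\dots$. Epoch $N$ starts afresh from $\boldsymbol x^0$, uses records $N,\dots,2N-1$, and communicates in slots $2N,\dots,3N-1$. Its output is the current estimate at times $3N\le T<6N$. Before time 3, the decision is $\boldsymbol x^0$ and the estimate of the aggregate is $0$.

### A. Strongly convex objectives

Set

$$
\rho=\frac{2L^4}{\mu},\quad \Lambda=L_F+2L^3+\rho L^2,\quad \eta=\frac{\mu}{2\Lambda^2},\quad q=\sqrt{1-\frac{\mu^2}{4\Lambda^2}},\quad p=\frac{1+q}2 .
$$

An epoch has rounds $t=0,\dots,R-1$, and $j=R-t$ always denotes the number of rounds remaining. Let

$$
D_t=Lp^t,\quad \tau_t=20L^2D_t,\quad \epsilon_j=\frac{\epsilon}{4j^2},\quad K_j=C_0\kappa j^3,\quad B_j=\Big\lfloor\frac N{6j^2}\Big\rfloor .
$$

The integer $C_0$ and the constants $A$ and $c_0$ below depend only on $m,L,\mu$. They are fixed in the proofs. Each round uses three fresh batches of $B_j$ records, with the same time indices at all agents. This is possible since $3\sum_jB_j<N$.

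Agent $i$ keeps hidden iterates $x_i^S$, which we call *shadows*. Shadow $S$ forms its own batch average $\hat{\mathbb E}_S$. There are three variants, each with a target accuracy $\alpha$.

- **Split.** The shadows are $S=1,\dots,K_j$. Shadow $S$ averages over the $S$th of $K_j$ disjoint parts of the batch, each of size $\lfloor B_j/K_j\rfloor$. Here $\alpha=\sqrt{\kappa\ln\kappa/N}$.
- **Pooled.** This is Split, except that every shadow averages over the whole batch when $j\le J:=\lceil2\ln\kappa/\ln(1/p)\rceil$. Here $\alpha=N^{-1/2}$. Epochs with $N<\kappa^{c_0}$ run Split instead.
- **Deletion.** The shadows are all sets $S$ of at most $K_j$ record indices of the epoch. Shadow $S$ sums over the batch indices outside $S$ and divides by $B_j$. Here $\alpha=N^{-1/2}+\kappa/N$.

As $j$ decreases, shadows are discarded and none are created. The shadow $S_0=1$ (or $S_0=\emptyset$ for Deletion) is always present.

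A *release* turns vectors $\{a^S\}$ and a ball $\mathbb B\subset\mathbb R^r$ of radius $\tau$ into one point of $\mathbb B$. First project every $a^S$ onto $\mathbb B$. With $K=K_j$, Split and Pooled output

$$
\Pi_{\mathbb B}\Big(\frac1K\sum_Sa^S+\zeta\Big),\qquad \zeta\sim\mathrm{Lap}\Big(\frac{2\tau}{K\epsilon_j}\Big). \tag{3}
$$

Deletion samples $w\in\mathbb B$ with density proportional to $\exp(-\epsilon_j\Phi(w)/(8\tau^2))$, where

$$
\Phi=\sum_{k=0}^K\phi_k,\qquad \phi_k(w)=\min_{|S|\le k}\ \max_{S'\supseteq S,\ |S'|\le K}\|a^{S'}-w\|^2 . \tag{4}
$$

**Algorithm 1** (one epoch, at agent $i$).

Let $R$ be the largest integer with $p^R\ge A\alpha$. If $R\le0$, return $(x_i^0,0)$. Otherwise set $\hat x_i$ and all $x_i^S$ to $x_i^0$, and set $u_i^{-1}=v_i^{-1}=0$. For $t=0,\dots,R-1$:

1. On the first batch compute $a_i^S=\hat{\mathbb E}_S[l_i(x_i^S)]$. Release $u_i^t$ from $\{a_i^S\}$ and $\mathbb B(u_i^{t-1},\tau_t)$. Obtain $y^t=\frac1m\sum_ku_k^t$.
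2. On the second batch compute $b_i^S=\hat{\mathbb E}_S[\nabla_yh_i(x_i^S,y^t)]$. Release $v_i^t$ from $\{b_i^S\}$ and $\mathbb B(v_i^{t-1},\tau_t)$. Obtain $\frac1m\sum_kv_k^t$, and let $z^t$ be its projection onto $\mathbb B(0,L)$.
3. On the third batch compute
$$
G_i^S=\hat{\mathbb E}_S\Big[\nabla_xh_i\big(x_i^S,\,y^t+\tfrac1m(a_i^S-u_i^t)\big)+\nabla l_i(x_i^S)\big(z^t+\rho(a_i^S-u_i^t)\big)\Big],
$$
and update $x_i^S\leftarrow\Pi_{\Omega_i}(x_i^S-\eta G_i^S)$.
4. Update $\hat x_i\leftarrow\Pi_{\mathbb B(\hat x_i,2D_t)}(x_i^{S_0})$.

Return the decision $\hat x_i$ and the aggregate estimate $y^{R-1}$.

**Remark 1.** Step 3 makes two corrections to (2). The first replaces the agent's published contribution to the aggregate by the shadow's own. It is needed because convexity of $F$ says nothing about $f_i(x_i,y)$ at values of $y$ that no decision vector produces. The second is a penalty that restores curvature along the columns of $\nabla g_i$. That curvature may be lost when all shadows use the same $z^t$. Step 4 limits the damage done by an inaccurate round, and it keeps $\hat x_i\in\Omega_i$ by convexity.

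### B. Convex and nonconvex objectives

**Algorithm 2** (one epoch, at agent $i$).

Let $\hat{\mathbb E}$ average all $N$ records. Starting from $x_i^0$, repeat the following $R$ times, with fresh independent noises $\zeta,\zeta',\zeta''\sim\mathrm{Lap}(12L^2R/(\epsilon N))$:

1. Set $u_i=\hat{\mathbb E}[l_i(x_i)]+\zeta$ and $y=\frac1m\sum_ku_k$.
2. Set $v_i=\hat{\mathbb E}[\nabla_yh_i(x_i,y)]+\zeta'$ and $z=\Pi_{\mathbb B(0,L)}(\frac1m\sum_kv_k)$.
3. Set $G_i=\Pi_{\mathbb B(0,2L^2)}\big(\hat{\mathbb E}[\nabla_xh_i(x_i,y)+\nabla l_i(x_i)z]+\zeta''\big)$ and $x_i\leftarrow\Pi_{\Omega_i}(x_i-G_i/L_F)$.

Write $\varsigma_N=(n+r)/(\epsilon N)$. For convex $F$, take $R=\lceil\varsigma_N^{-1/2}\rceil$ and return the mean of iterates $1,\dots,R$. For nonconvex $F$, take $R=\lceil\varsigma_N^{-2/3}\rceil$ and return the iterate at a common uniform index in $\{0,\dots,R-1\}$. If $\varsigma_N>1$ or $4mR>N$, skip the rounds and return $x_i^0$.

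Here too only $r$-dimensional vectors are sent.

## IV. Convergence Accuracy and Rate Analysis

Let $\boldsymbol x(T)$ and $y(T)$ be the estimates in force at time $T$, and let $\boldsymbol x^*$ solve (1).

**Theorem 1.** Let Assumptions 1–3 hold and let $F$ be $\mu$-strongly convex. Put

$$
\mathcal E_T=\mathbb E\|\boldsymbol x(T)-\boldsymbol x^*\|^2+\mathbb E\|y(T)-g(\boldsymbol x^*)\|^2 .
$$

There is a constant $C$, depending only on $m,L,\mu$, such that Algorithm 1 satisfies the following for all $n$, $r$, $\epsilon>0$ and $T\ge1$.

(i) With Deletion,
$$
\mathcal E_T\le C\Big(\frac1T+\frac{r^2}{\epsilon^2T^2}\Big).
$$

(ii) With Split, $\mathcal E_T\le C\kappa\ln\kappa/T$, and each record is used at most once.

(iii) With Pooled, $\mathcal E_T\le C/T$ whenever $T\ge6\kappa^{c_0}$. Each agent makes at most $C\kappa(\ln\kappa)^2T$ oracle calls.

In all three cases an edge carries at most $Cr\ln^2(2T)$ numbers up to time $T$.

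*Proof.* See Appendix B. ∎

Deletion keeps up to $T^{O(\kappa\log^3T)}$ shadows, so its role is to identify the minimax rate.

Theorem 1 asks each agent to find its own decision. In [1], every agent estimates all of $\boldsymbol x^*$. We improve the rate for that task as well.

**Corollary 1.** Under the conditions of Theorem 1, every agent can hold an estimate of the whole vector $\boldsymbol x^*$ whose mean-square error obeys (i)–(iii), with $r$ replaced by $n+r$.

*Proof.* Append to $l_i$ the vector in $\mathbb R^n$ whose $i$th block is $x_i-x_i^0$ and whose other blocks vanish. Let $h_i$ ignore the new coordinates. Then $F$ is unchanged, Assumption 1 holds with $2L$, and the new part of $g(\boldsymbol x^*)$ is $(\boldsymbol x^*-\boldsymbol x^0)/m$. Apply the bound on $y(T)$. ∎

**Theorem 2.** Let Assumptions 1–3 hold and let $\epsilon\le1$. The following bounds hold for all $T\ge1$, with $C$ depending only on $m$ and $L$.

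(i) If $F$ is convex, Split applied to a regularized problem gives $\mathbb E[F(\boldsymbol x(T))]-F(\boldsymbol x^*)\le C(\kappa\ln\kappa/T)^{c}$ for an absolute constant $c>0$.

(ii) If $F$ is convex, Algorithm 2 gives $\mathbb E[F(\boldsymbol x(T))]-F(\boldsymbol x^*)\le C\big(\frac{n+r}{\epsilon T}\big)^{1/2}$.

(iii) If $\Omega=\mathbb R^n$ and $F$ is bounded below, Algorithm 2 gives
$$
\mathbb E\|\nabla F(\boldsymbol x(T))\|^2\le C\big(1+F(\boldsymbol x^0)-\inf F\big)\Big(\frac{n+r}{\epsilon T}\Big)^{2/3}.
$$

*Proof.* See Appendix C. ∎

Summing over time gives the same orders for the time-averaged criteria of [1]. The iterates of Algorithm 2 are themselves private, so they can be shared with all agents at no further privacy cost.

## V. Privacy Analysis

**Theorem 3.** Under Assumption 1, all three variants of Algorithm 1, and Algorithm 2, are $\epsilon$-LDP over the infinite horizon. No convexity or distributional assumption is needed.

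*Proof.* Let two streams of agent $i$ differ at index $o$. Add all of agent $i$'s releases to the adversary's view. The messages that agent $i$ sends along the tree are functions of this view. No state passes between epochs, so only the epoch containing $o$ matters.

Condition on the view preceding a release of Algorithm 1. We show that the release is $\epsilon_j$-private.

*Split.* Given the view, record $o$ affects at most one shadow. The mean in (3) therefore has sensitivity at most $2\tau_t/K_j$, as required.

*Deletion.* Given the view, shadows with $o\in S$ agree under the two streams. Let primes on $\phi_k$ and $\Phi$ refer to the second stream. If $S$ attains $\phi_k(w)$ and $k<K$, then the choice $S\cup\{o\}$ shows that $\phi'_{k+1}(w)\le\phi_k(w)$. All these terms lie in $[0,4\tau_t^2]$, so

$$
\Phi'(w)\le\phi_0'(w)+\sum_{k<K}\phi_k(w)\le\Phi(w)+4\tau_t^2 .
$$

By symmetry, $\Phi$ has sensitivity at most $4\tau_t^2$, as required.

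*Pooled.* If $o$ lies outside the pooled batches, the argument for Split applies. Otherwise fix a shadow, and let $d_t$ be the distance between its two versions. It is zero at the start of the first pooled round.

Whatever the other agents send, we have $\|z^t\|\le L$, $\|a_i^S\|\le L$ and $\|u_i^t\|\le\sum_k\tau_k$. Assumption 1 then shows that, in a pooled round, $a_i^S$, $b_i^S$ and the updated shadow each change by at most $C(d_t+1/B_j)$, with $C=C(m,L,\mu)$. By the deterministic bound (9) below, $B_j\ge N/(12J^2)$ in these rounds. There are at most $J$ of them, so every input to a release changes by at most $C_2^J/N$ for some $C_2=C_2(m,L,\mu)$.

On the other hand, $\tau_t\ge p^R\ge N^{-1/2}$ and $K_j\le C_0\kappa J^3$. Hence the sensitivity is at most $2\tau_t/K_j$ once $\sqrt N\ge C_0\kappa J^3C_2^J$. Since $J\le C\ln\kappa$ and $\kappa\ge2$, this holds for $N\ge\kappa^{c_0}$ with a suitable $c_0\ge2$. This fixes $c_0$.

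Adaptive composition now gives a total budget of at most $2\sum_j\epsilon_j\le\epsilon\pi^2/12<\epsilon$.

For Algorithm 2, also add the $G_i$ to the view, which then determines $x_i$. Each of the $3R$ averages has conditional sensitivity at most $4L^2/N$ and costs $\epsilon/(3R)$.

The privacy inequality thus holds for every finite horizon. It extends to the infinite horizon by the monotone class theorem. ∎

We next show that the price paid for privacy in Theorem 1(i) cannot be lowered.

**Theorem 4.** Let $m\ge2$, $L\ge3$ and $\mu\le1$, and consider the problems covered by Theorem 1. There is $c_m>0$ such that every $\epsilon$-LDP protocol satisfies the following at every time $T$.

(i) If $\max_in_i\ge r$, then on some problem
$$
\mathbb E\|\boldsymbol x(T)-\boldsymbol x^*\|^2\ge c_m\min\Big\{1,\frac1T+\frac{r^2}{\epsilon^2T^2}\Big\}.
$$

(ii) Even if $r=1$, any estimate of $x_i^*$ held by an agent other than $i$ has worst-case mean-square error at least $c_m\min\{1,\,1/T+n_i^2/(\epsilon T)^2\}$.

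*Proof.* See Appendix D. ∎

The squared error of a feasible decision never exceeds $L^2$. Theorems 1(i), 3 and 4(i) therefore determine the minimax risk up to factors depending only on $m,L,\mu$. Under the same conditions, part (ii) shows that the Deletion bound in Corollary 1 is also optimal.

## VI. Conclusions

For strongly convex aggregative problems, the cost of local privacy is set by the dimension of the aggregate. The dimension of the decisions matters only when agents must learn one another's decisions.

We have not optimized the dependence on $m$, $L$ and $\mu$, and we do not claim that Theorem 2 is optimal in all parameters. It remains open whether the minimax rate can be attained in polynomial time for every $T$, and whether an $n$-independent rate is possible for nonconvex $F$.

## Appendix

In Appendices A and B, $C$ denotes a constant depending only on $m,L,\mu$, and $O(a)$ denotes a vector or matrix of norm at most $Ca$.

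### A. Auxiliary lemmas

We use Pinelis' inequality [20, Thm. 3.5]. If $X_1,\dots,X_B$ are independent centered vectors in a Euclidean space of any dimension and $\|X_k\|\le b$, then

$$
\mathbb P\Big[\Big\|\frac1B\sum_kX_k\Big\|>b\sqrt{2\lambda/B}\Big]\le2e^{-\lambda}\qquad(\lambda>0). \tag{5}
$$

**Lemma 1.** Let $\beta\in(0,1)$, $\lambda>0$ and $K\ge256\beta^{-4}(r+\lambda)/\epsilon_j$. Suppose the inputs of a release lie in its ball $\mathbb B$, and let $\mathcal H$ be their convex hull. Then the output $w$ satisfies $\mathbb P[\operatorname{dist}(w,\mathcal H)>\beta\tau]\le e^{-\lambda}$.

*Proof.* A Gamma$(r,1)$ variable exceeds $2(r+\lambda)$ with probability at most $2^re^{-r-\lambda}\le e^{-\lambda}$. Outside this event, the noise in (3) has norm at most $4\tau(r+\lambda)/(K\epsilon_j)\le\beta\tau$. The mean lies in $\mathcal H\subseteq\mathbb B$, and the projection does not increase the distance to it. This proves the claim for (3).

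For (4), every $a\in\mathcal H$ satisfies $\|a-w\|^2\ge\|a-\Pi_{\mathcal H}w\|^2+\operatorname{dist}(w,\mathcal H)^2$. Hence

$$
\Phi(w)\ge\min_{\mathbb B}\Phi+(K+1)\operatorname{dist}(w,\mathcal H)^2 .
$$

Also, $\Phi$ is $4\tau(K+1)$-Lipschitz on $\mathbb B$. Shrink $\mathbb B$ toward a minimizer of $\Phi$ by the factor $\beta^2/16$. On the resulting set, $\Phi\le\min_{\mathbb B}\Phi+(K+1)\beta^2\tau^2/2$. Comparing volumes and densities gives

$$
\mathbb P[\operatorname{dist}(w,\mathcal H)>\beta\tau]\le(16/\beta^2)^re^{-\epsilon_j(K+1)\beta^2/16}\le e^{-\lambda}. \qquad ∎
$$

Call a batch average *$\nu$-accurate* if it is within $\nu$ of the population mean at the same arguments. Call a release *$\nu$-accurate* if it is within $\nu$ of the convex hull of its unprojected inputs. Define the spread and the error of the shadows by

$$
s=\max_{i,S,S'}\|x_i^S-x_i^{S'}\|,\qquad e=\max_{S_1,\dots,S_m}\big\|\mathrm{col}(x_1^{S_1},\dots,x_m^{S_m})-\boldsymbol x^*\big\| .
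$$

**Lemma 2.** There is $C_1\ge1$, depending only on $m,L,\mu$, with the following property. If all averages and releases of a round are $\nu$-accurate, then the spread and error after the round satisfy

$$
s^+\le qs+C_1(s^2+\nu),\qquad e^+\le qe+C_1(s+\nu).
$$

*Proof.* Drop the index $t$ and put $\Delta=s^2+\nu$. Since $s\le L$, we have $\Delta\le L(s+\nu)$.

*A decision vector that explains the messages.* For each $i$ there are convex weights $\pi_i^S$ with $\|u_i-\sum_S\pi_i^Sg_i(x_i^S)\|\le2\nu$. Let $\tilde x_i=\sum_S\pi_i^Sx_i^S\in\Omega_i$, which is within $s$ of every shadow of agent $i$. Expand $g_i$ at $\tilde x_i$. The linear terms cancel in the weighted sum, so

$$
u_i=g_i(\tilde x_i)+O(\Delta),\qquad y=g(\tilde{\boldsymbol x})+O(\Delta).
$$

Each $b_i^S$, and hence $v_i$, equals $\nabla_yf_i(\tilde x_i,g(\tilde{\boldsymbol x}))+O(s+\nu)$. Since $Z(\tilde{\boldsymbol x})\in\mathbb B(0,L)$, it follows that $z=Z(\tilde{\boldsymbol x})+O(s+\nu)$.

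*A common vector field.* Fix $i$ and put $M=\nabla g_i(\tilde x_i)$. For $x\in\Omega_i$, let $[x]$ be $\tilde{\boldsymbol x}$ with its $i$th block replaced by $x$. Define

$$
H_i(x)=\nabla_iF([x])+M\big(z-Z([x])+\rho M^\top(x-\tilde x_i)\big).
$$

For a shadow $x=x_i^S$, the preceding estimates give

$$
\begin{aligned}
y+\tfrac1m(a_i^S-u_i)&=g([x])+O(\Delta), & a_i^S-u_i&=M^\top(x-\tilde x_i)+O(\Delta),\\
\nabla g_i(x)&=M+O(s), & z-Z([x])&=O(s+\nu).
\end{aligned}
$$

Using (2), the accuracy of the third average, and $s(s+\nu)\le L\Delta$, we obtain

$$
G_i^S=\nabla_iF([x])+\nabla g_i(x)\big(z-Z([x])+\rho(a_i^S-u_i)\big)+O(\Delta)=H_i(x)+O(\Delta). \tag{6}
$$

*Contraction.* The field $H_i$ is $\Lambda$-Lipschitz. For $x,x'\in\Omega_i$ and $d=x-x'$, strong convexity of $F$ and the choice of $\rho$ give

$$
\langle H_i(x)-H_i(x'),d\rangle\ge\mu\|d\|^2-2L^2\|M^\top d\|\|d\|+\rho\|M^\top d\|^2\ge\frac\mu2\|d\|^2 .
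$$

Since $1-\eta\mu+\eta^2\Lambda^2=q^2$, the map $x\mapsto\Pi_{\Omega_i}(x-\eta H_i(x))$ is a $q$-contraction. With (6), this proves the bound on $s^+$.

Now select one shadow per agent and stack them as $\boldsymbol x$. By (6), their stacked update directions equal $\nabla F(\boldsymbol x)+O(s+\nu)$. The map $\boldsymbol x\mapsto\Pi_\Omega(\boldsymbol x-\eta\nabla F(\boldsymbol x))$ is likewise a $q$-contraction, and it fixes $\boldsymbol x^*$. This proves the bound on $e^+$. ∎

### B. Proof of Theorem 1

Fix

$$
\sigma=\frac{p-q}{2C_1L},\qquad \gamma=\frac{\sigma(p-q)}{2C_1},\qquad \beta=\frac{\gamma}{20L^2},\qquad C_0=\lceil3072\beta^{-4}\rceil .
$$

Since $r+2j\le3rj$, Lemma 1 applies to each release with $\lambda=2j$. The constant $A\ge2$ is chosen last, and the constants $C$ in Steps 1–4 do not depend on it.

We show that epoch $N$ has mean-square error at most $CA^2\alpha^2$. If $R\le0$, then $A\alpha>p\ge1/2$ and the claim is trivial. Assume $R\ge1$.

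*Step 1: Sizes.* Put $\delta_j=p^{t+j/2}/A$. From $\alpha\le p^{t+j}/A$ we get, in all variants,

$$
N^{-1/2}\le\delta_j,\qquad \kappa/N\le\delta_j . \tag{7}
$$

For the second inequality, use $\kappa/N\le2\alpha^2$ in Split and $N\ge\kappa^2$ in Pooled. In every round whose batches are split, we also have

$$
\sqrt{\kappa\ln\kappa/N}\le\delta_j . \tag{8}
$$

In Pooled this follows from $\sqrt{\kappa\ln\kappa}\le\kappa\le p^{-j/2}$ for $j>J$.

Note that $\sup_jj^5p^{j/8}\le C$. Hence $6j^2K_j/N\le6C_0j^5\delta_j\le1/2$ for large $A$, and so

$$
B_j\ge N/(12j^2)\ge K_j . \tag{9}
$$

Moreover, $N\ge A^2p^{-2R}\ge2A^2(1-p)R\ge4mR$ for large $A$. Thus the $2R$ network averages fit into the epoch's $N$ slots.

*Step 2: The invariant.* In round $t$, "accurate" will mean $\gamma D_t$-accurate. Initially $s=0$ and $e\le D_0$. Suppose that $s\le\sigma D_t$ and $e\le D_t$ before round $t$, and that the whole round is accurate. Lemma 2 and $D_t\le L$ give

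$$
s^+\le(q\sigma+C_1L\sigma^2+C_1\gamma)D_t=\sigma D_{t+1},\qquad e^+\le(q+C_1\sigma+C_1\gamma)D_t\le D_{t+1}.
$$

Discarding shadows increases neither quantity. So the invariant holds until the first inaccurate operation.

*Step 3: The releases.* As long as all operations so far are accurate, the invariant gives in turn

$$
\begin{aligned}
\|a_i^S-g_i(x_i^*)\|&\le2LD_t, & \|u_i^t-g_i(x_i^*)\|&\le3LD_t,\\
\|b_i^S-\nabla_yf_i(x_i^*,g(\boldsymbol x^*))\|&\le5L^2D_t, & \|v_i^t-\nabla_yf_i(x_i^*,g(\boldsymbol x^*))\|&\le6L^2D_t.
\end{aligned} \tag{10}
$$

Combine the left column at round $t$ with the right column at round $t-1$, and use $D_{t-1}\le2D_t$. The inputs of each release then lie within $17L^2D_t\le\tau_t$ of the center of its ball. For $t=0$ they lie in the ball because their norms are at most $L$. Since $\beta\tau_t=\gamma D_t$, Lemma 1 shows that each release is accurate except with conditional probability $e^{-2j}$.

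*Step 4: The averages.* Each batch average has the form $\hat{\mathbb E}_S[\psi(\theta^S)]$, where $\psi(\theta)$ is one of

$$
l_i(x),\qquad \nabla_yh_i(x,y),\qquad \nabla_xh_i(x,y)+\nabla l_i(x)z .
$$

Condition on everything computed before the batch is used. This fixes all the arguments $\theta^S$ and leaves the batch i.i.d. Let $\theta^*$ be the corresponding part of $(x_i^*,g(\boldsymbol x^*),Z(\boldsymbol x^*))$. If all earlier operations are accurate, then Step 2 and (10) give $\|\theta^S-\theta^*\|\le CD_t$. Hence, for every record,

$$
\|\psi(\theta^*)\|\le C,\qquad \|\psi(\theta^S)-\psi(\theta^*)\|\le CD_t\le C .
$$

Suppose first that the batch is split. Apply (5) and a union bound over the $K_j$ shadows. By (8) and (9), except with probability $e^{-2j}$, all their errors are at most

$$
C\sqrt{K_j(\ln K_j+j)/B_j}\le Cj^3\delta_j\le CD_t/A .
$$

Otherwise the round is a pooled or a deletion round. The number of shadows is at most $(eN/K_j)^{K_j}\le\exp(2\sqrt{K_jN})$, because $x\ln(e/x)\le2\sqrt x$ on $(0,1]$. We divide each error into three parts:

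- The deleted terms contribute at most $CK_j/B_j$.
- The full-batch error of $\psi(\theta^*)$ is common to all shadows, so (5) applies with no union bound.
- The full-batch error of $\psi(\theta^S)-\psi(\theta^*)$ needs a union bound, but its summands have norm at most $CD_t$.

Thus, except with probability $e^{-2j}$, all errors are at most

$$
C\left(\frac{K_j}{B_j}+\sqrt{\frac j{B_j}}+D_t\sqrt{\frac{\sqrt{K_jN}+j}{B_j}}\right)\le C\big(j^5\delta_j+D_tj^2\delta_j^{1/4}\big)\le\frac{CD_t}{A^{1/4}},
$$

where we used (7) and (9). Now fix $A$ so large that Step 1 holds and both error bounds are at most $\gamma D_t$.

*Step 5: The mean-square error.* Let $t_*$ be the first round with an inaccurate operation, and set $t_*=R$ if there is none. Each agent has three batches and two releases per round, so Steps 3 and 4 give

$$
\mathbb P[t_*=R-j]\le5me^{-2j}\qquad(1\le j\le R).
$$

In a round $t<t_*$, shadow $S_0$ moves by at most $D_t+D_{t+1}\le2D_t$. Therefore $\hat x_i=x_i^{S_0}$ after the first $t_*$ rounds. At that moment $\hat{\boldsymbol x}$ is within $D_{t_*}$ of $\boldsymbol x^*$. By (10), $y^{t_*-1}$ is within $6LD_{t_*}$ of $g(\boldsymbol x^*)$; this also holds for $y^{-1}=0$.

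In any later round $t$, whatever happens, $\hat x_i$ moves by at most $2D_t$ and $y^t$ by at most $\tau_t$. These bounds decay geometrically, so both final errors are at most $CD_{t_*}$. Since $D_{R-j}\le2^jD_R$ and $D_R\le2LA\alpha$, the mean-square error is at most

$$
CD_R^2\Big(1+5m\sum_{j\ge1}4^je^{-2j}\Big)\le CA^2\alpha^2 .
$$

At time $T\ge3$, the epoch in force has $N>T/6$. Substituting the three values of $\alpha$, and using $\kappa\le r/\epsilon+2$, proves the error bounds. The case $T<3$ is trivial.

Finally, the pooled rounds cost $O(\sum_{j\le J}K_jB_j)=O(\kappa J^2N)$ oracle calls. Each epoch has $R\le C\ln(2N)$ rounds. Summing over epochs gives the stated computation and communication costs. ∎

### C. Proof of Theorem 2

(i) Fix $m$ and $L$. Then $\rho$, $\Lambda$, $C_1$ and $1/(1-p)=1/(p-q)$ are bounded by polynomials in $1/\mu$ of absolute degree. So, in turn, are $1/\sigma$, $1/\gamma$, $C_0$, $\sup_jj^5p^{j/8}$, $A$ and the constant in Step 5. Hence one epoch of Split has mean-square error at most $C(m,L)\mu^{-a}\kappa\ln\kappa/N$ for an absolute constant $a$.

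In epoch $N$, add $\frac\mu2\|x_i-x_i^0\|^2$ to $h_i$, where $\mu=\min\{1,(\kappa\ln\kappa/N)^{1/(a+2)}\}$. The new objective is $\mu$-strongly convex and satisfies Assumption 1 with $2L$. Its minimizer $\boldsymbol x_\mu$ has $F(\boldsymbol x_\mu)\le F(\boldsymbol x^*)+\mu L^2/2$. The output of Split has $\mathbb E\|\hat{\boldsymbol x}-\boldsymbol x_\mu\|\le C\mu$, trivially so if $\mu=1$. Since $\nabla F$ is bounded, (i) follows with $c=1/(a+2)$.

(ii) and (iii). Here constants depend only on $m$ and $L$. Note that $\varsigma_N\ge1/N$. If $\varsigma_N\le1$, then $R\le2N^{2/3}$, so $4mR>N$ forces $N<(8m)^3$. Thus the rounds are skipped only when $\varsigma_N\ge(8m)^{-3}$, and in that case the claims follow from the bound on $\nabla F$.

Otherwise, consider

$$
\Psi_i(\boldsymbol x)=\big(l_i(x_i),\ \nabla h_i(x_i,g(\boldsymbol x)),\ \nabla l_i(x_i)Z(\boldsymbol x)\big).
$$

For every record this map is bounded by $C$ and is $C$-Lipschitz. All iterates lie in $X=\Omega\cap\mathbb B(\boldsymbol x^0,\varrho)$, where $\varrho=L$ in (ii). In (iii) we take $\varrho=R$, since each step has length at most one. Let $U=\sum_i\sup_X\|\hat{\mathbb E}\Psi_i-\mathbb E\Psi_i\|$.

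For $k\ge0$, choose a $2^{-k}$-net of $X$ with at most $(1+2^{k+1}\varrho)^n$ points. Link each point of level $k\ge1$ to a nearest point of level $k-1$. By (5) and a union bound, the largest increment of $\hat{\mathbb E}\Psi_i-\mathbb E\Psi_i$ over the links of level $k$ has root mean square at most

$$
C2^{-k}\sqrt{n(k+\ln(2+\varrho))/N}.
$$

For $k=0$, the same bound holds for the largest value on the net. Summing over $k$ and using continuity gives $\mathbb E[U^2]\le Cn\ln(2+\varrho)/N$.

Compare $y$ with $g(\boldsymbol x^t)$, then $z$ with $Z(\boldsymbol x^t)$, and then $G_i$ with (2). The projections do not increase these errors, because the targets lie in the respective balls. By Assumption 1, the norm of $\boldsymbol e^t=\boldsymbol G^t-\nabla F(\boldsymbol x^t)$ is therefore at most $C$ times the sum of $U$ and the norms of that round's noises. Hence

$$
\mathbb E\|\boldsymbol e^t\|^2\le C\big(\varsigma_N\ln(2+\varrho)+\varsigma_N^2R^2\big). \tag{11}
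$$

In case (ii), convexity, smoothness and the optimality condition for the projection give

$$
F(\boldsymbol x^{t+1})-F(\boldsymbol x^*)\le\frac{L_F}2\big(\|\boldsymbol x^t-\boldsymbol x^*\|^2-\|\boldsymbol x^{t+1}-\boldsymbol x^*\|^2\big)+L\|\boldsymbol e^t\| .
$$

Averaging and using (11) bounds the expected gap by $C(1/R+\varsigma_N^{1/2}+\varsigma_NR)\le C\varsigma_N^{1/2}$.

In case (iii), smoothness gives

$$
\|\nabla F(\boldsymbol x^t)\|^2\le2L_F\big(F(\boldsymbol x^t)-F(\boldsymbol x^{t+1})\big)+\|\boldsymbol e^t\|^2 .
$$

Average over $t$. Both $1/R$ and the right side of (11) are at most $C\varsigma_N^{2/3}$. In both cases, $N>T/6$ completes the proof. ∎

### D. Proof of Theorem 4

We first recall the packing bound for private mean estimation [19], [21]. Any $\epsilon$-private estimator $\hat\vartheta$ of the mean $\vartheta$ of $T$ i.i.d. points in the unit ball of $\mathbb R^k$ satisfies

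$$
\sup\mathbb E\|\hat\vartheta-\vartheta\|^2\ge c\min\{1,\,1/T+k^2/(\epsilon T)^2\}, \tag{12}
$$

where the supremum is over distributions and $c>0$ is absolute. The term $1/T$ is the usual two-point bound for a Bernoulli mean.

For the other term, take a $\frac14$-separated subset $V$ of the ball with $|V|\ge4^k$, and put $\pi=\min\{1,k/(8\epsilon T)\}$. Under $P_v$, a record equals $v$ with probability $\pi$ and $0$ otherwise. The events $E_v=\{\|\hat\vartheta-\pi v\|<\pi/8\}$ are disjoint.

Suppose $P_v(E_v)\ge3/4$ for all $v\in V$. By Markov's inequality, more than $4\pi T$ records are nonzero with probability at most $1/4$. Group privacy then shows that each $E_v$ has probability at least $\frac12e^{-4\pi\epsilon T}\ge\frac12e^{-k/2}$ on the all-zero dataset. This is impossible, since $\frac12(4/\sqrt e)^k>1$. So some $P_v$ has risk at least $\pi^2/256$, which proves (12).

In the two instances below, every set $\Omega_i$ not specified is $\{0\}$, every function not specified is zero, and only agent 1 has random data. Both instances satisfy Assumption 1 with $L=3$ and are $1$-strongly convex.

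(i) Relabel the agents so that $n_2\ge r$. Let $\Omega_2$ be the unit ball of an $r$-dimensional coordinate subspace. Let $l_1=\xi$ with $\|\xi\|\le1$. Let $h_2(x,y)=\chi(x-y)$, where $\chi$ is the Huber function with $\chi(0)=0$ and $\nabla\chi=\Pi_{\mathbb B(0,2)}$. Then $F=\frac12\|x_2-\mathbb E\xi/m\|^2$ on $\Omega$. By Definition 1, $m\,x_2(T)$ is an $\epsilon$-private estimator of $\mathbb E\xi$. Apply (12) with $k=r$.

(ii) Relabel so that $i=1$. Let $\Omega_1$ be the unit ball of $\mathbb R^{n_1}$, and let $h_1=\frac12\|x-\varphi\|^2$ with $\|\varphi\|\le1$. Then $x_1^*=\mathbb E\varphi$, and any other agent's estimate of it is $\epsilon$-private. Apply (12) with $k=n_1$. ∎
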